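\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Astar}{\mathcal A^\star}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\Hist}{\mathcal H}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm H}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\opt}{\mathrm{opt}}

\title{Balanced Sampling without Stability:\\
An $O(\log K)$-Competitive Rule for Multi-objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
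\noindent In multi-objective bandits, balanced sampling asks a learner to spread
its pulls evenly over an unknown Pareto set. Existing guarantees need this set
to be stable and the horizon to be long enough to identify it. We give a
guarantee that needs neither, by competing directly with the Bayes-optimal
policy. We develop \emph{challenger Thompson sampling}, an anytime rule that uses
three posterior draws per round and has no tuning parameter. For every prior
with $K$ independent arms, every horizon and any number of objectives, its
cumulative distance from the uniform distribution on the Pareto set is at most
$O(\log K)$ times the sum of $K$ and the optimal value. A corresponding bound
holds for terminal KL unfairness, with one more logarithmic factor. The factor
$\log K$ is optimal among all rules that act through the posterior of the means,
already with two objectives, while Pareto Thompson sampling can lose a factor
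$\Omega(K)$. With one objective, Sellke and Valiant recently proved that Thompson
sampling loses only a factor of two. Our proof combines a decision-tree
inequality with a dimension-free bound on the influence of individual arms on
the Pareto set. It also gives a rule for Bayesian Pareto set identification that
is optimal up to logarithmic factors in the budget.
\end{abstract}

\section{Introduction}

In a multi-objective bandit, each of $K$ arms has a vector of mean rewards, and
the arms that no other arm dominates form the Pareto set. Most work aims either
to avoid dominated arms \citep{drugan} or to identify the Pareto set
\citep{auer}. Neither goal says how pulls should be divided among the Pareto
optimal arms, although each of them offers its own compromise between the
objectives.

\citet{xu} formalized this question by measuring the KL divergence from the
uniform distribution on the Pareto set to the empirical allocation. That work
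obtains the rate $\log T/T$ when the Pareto set is stable, meaning that a
separation margin $\eta_\mu$ is positive, and shows that the rate can fail when
$\eta_\mu=0$. Its guarantees begin at horizons polynomial in $1/\eta_\mu$.
However, one near tie anywhere along the front makes $\eta_\mu$ small. With many
arms, the Pareto set may therefore remain uncertain throughout the horizon.

In that regime, the attainable unfairness depends on the whole problem, and it is
natural to compare a method with the best policy for the same problem. For one
objective, \citet{guha} conjectured that Thompson sampling pulls suboptimal arms
at most twice as often as the Bayes-optimal policy, for every prior with
independent arms and every horizon. \citet{sellke} recently proved this. For
several objectives, Bayesian work has addressed regret bounds \citep{elahi} and
anytime identification \citep{saerens}, but we know of no comparison with the
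optimal policy.

Several objectives bring a new difficulty. The mean of one arm can decide the
Pareto membership of many others, while that arm is entitled to only a small
share of the pulls. A method that gives each arm its expected share then learns
too slowly. It must sometimes oversample an arm that it already knows to be
Pareto optimal, and every such pull is itself unfair. We ask:
\begin{center}
\emph{Can one simple rule be nearly as fair as the optimal policy,\\
for every prior and horizon, with no stability assumption?}
\end{center}

\paragraph{Main contributions.}
We answer this question for independent arms. Let $\R_T$ be the expected sum,
over $T$ rounds, of the total variation distance between the sampling
distribution and the uniform distribution on the true Pareto set. Let
$\R_T^\opt$ be its infimum over all policies. Our rule satisfies
\[
\R_T\le C\log K\cdot(\R_T^\opt+K)
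\]
for a universal constant $C$. The factor does not depend on the horizon, the
number of objectives, the size of the Pareto set, the prior or the reward laws.
For the terminal KL unfairness of \citet{xu}, the same rule competes, within a
factor $O(\log K\log T)$, with the average over $s\le T$ of the best value
attainable at horizon $s$, plus $K/T$.

We then show that $\log K$ is the correct order. Every rule that acts through the
posterior of the means loses $\Omega(\log K)$ on a problem with two objectives.
Pareto Thompson sampling, the strongest baseline in several experiments of
\citet{xu}, loses $\Omega(K)$. Finally, the same analysis yields a competitive
guarantee for Pareto set identification.

\section{Problem Formulation}\label{sec:model}

There are $K\ge2$ arms and $d\ge1$ objectives. Arm $i$ has a mean vector
$\mu_i\in\mathbb R^d$ and a reward tape $X_{i,1},X_{i,2},\ldots$, whose $k$th
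entry is revealed by its $k$th pull. The prior is a known joint law for
\[
Z_i=(\mu_i,X_{i,1},X_{i,2},\ldots),\qquad i\in[K].
\]
Our only assumption is that $Z_1,\ldots,Z_K$ are independent. Rewards need not be
sub-Gaussian, their coordinates may be dependent, and means may tie. Given any
history of play, the $Z_i$ remain independent, each being conditioned on the
observed part of its own tape.

Write $x\succ y$ if $x\ge y$ coordinatewise and $x\ne y$. For
$\theta=(\theta_1,\ldots,\theta_K)$, the Pareto set is
$\Astar(\theta)=\{j:\text{no }i\text{ has }\theta_i\succ\theta_j\}$. Let $U_A$ be
the uniform distribution on a nonempty set $A$, and put
$\pi^\star(\theta)=U_{\Astar(\theta)}$. The target is $\pi^\star=\pi^\star(\mu)$,
and $m=|\Astar(\mu)|$. Our upper bounds use only that $\succ$ is a measurable
strict partial order.

A policy draws the arm $A_t$ from a distribution $p_t$ determined by the history
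$\Hist_{t-1}$ of actions and rewards. Let $N_i(t)$ count the pulls of arm $i$
through round $t$, and let $\widehat\pi_{T,i}=N_i(T)/T$. We write
\[
\TV(p,q)=\sum_i(p_i-q_i)_+,\qquad \Hel^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,
\]
and recall that $\TV$ and $\Hel$ are metrics and that $\Hel^2\le\KL$. The
\emph{terminal} and \emph{cumulative unfairness} are
\[
\F_T=\KL(\pi^\star\|\widehat\pi_T),\qquad
\R_T=\E\sum_{t=1}^T\TV(p_t,\pi^\star).
\]
All expectations include the prior. The optimal values are
$\F_T^\opt=\inf\E\F_T$ and $\R_T^\opt=\inf\R_T$, where the infima run over all
policies that know the prior and $T$.

The first measure is that of \citet{xu}. The second is half the fairness regret of
\citet{wang}, applied to the target $\pi^\star$. It bounds the expected number of
dominated pulls from above. When $d=1$ and the best arm is unique, it equals this
number, which is the loss studied by \citet{sellke}. It also controls the first
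measure.

\begin{lemma}\label{lem:terminal}
Every policy satisfies $\E\Hel^2(\widehat\pi_T,\pi^\star)\le4(\R_T+K)/T$. If every
arm has been pulled, then $\F_T\le(2+\log T)\Hel^2(\widehat\pi_T,\pi^\star)$.
\end{lemma}
\begin{proof}
Put $N_i=N_i(T)$ and $a_i=\sum_{t\le T}p_{t,i}$. Given $Z=(Z_i)_i$, the difference
$N_i-a_i$ is a sum of martingale increments. Hence $\E[N_i\mid Z]=\E[a_i\mid Z]$
and $\E[(N_i-a_i)^2\mid Z]\le\E[a_i\mid Z]$. A dominated arm contributes $N_i$ to
$T\Hel^2$. With $c=T/m$, a Pareto optimal arm contributes
\[
(\sqrt{N_i}-\sqrt c)^2\le\min\Big\{|N_i-c|,\frac{(N_i-c)^2}{c}\Big\}
\le2|a_i-c|+\frac{4(N_i-a_i)^2}{c},
\]
as one sees by comparing $|N_i-a_i|$ with $|a_i-c|$. Since $\sum_ia_i=T$,
\[
T\,\E\Hel^2\le2\,\E\sum_i|a_i-T\pi_i^\star|+4\,\E m\le4\R_T+4K.
\]
For the second claim, apply
$x\log x-x+1\le(2+(\log x)_+)(\sqrt x-1)^2$ to
$x=\pi_i^\star/\widehat\pi_{T,i}\le T$, multiply by $\widehat\pi_{T,i}$, and sum.
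With $x=y^2$, this standard inequality follows from $\log y\le(y^2-1)/(2y)$ for
$y\ge1$ and $\log y\le(y-1)-(y-1)^2/2$ for $y\le1$.
\end{proof}

\section{Methodology}\label{sec:method}

Fix a round, and let $\theta,\theta',\theta''$ be independent draws from the
current posterior of $\mu$. Choose a \emph{leader} $b$ uniformly from
$\Astar(\theta)$. Pareto Thompson sampling \citep{yahyaa} always pulls $b$, so its
sampling distribution is the posterior mean of the target. We measure the
remaining uncertainty about the target by
\[
V=\E\,\TV\big(\pi^\star(\theta),\pi^\star(\theta')\big).
\]

To find the arms responsible for this uncertainty, let $\theta^{(i)}$ be $\theta$
with $\theta_i$ replaced by $\theta_i'$. The \emph{influence} of arm $i$ is the
probability that this replacement removes the leader from the Pareto set:
\[
I_i=\Prob\big(b\notin\Astar(\theta^{(i)})\big).
\]
For $i\ne b$, this happens exactly when $i$ belongs to the set of
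\emph{challengers}
\[
\C=\{i\ne b:\theta_i'\succ\theta_b\}.
\]
Note that the comparison is across the two draws. Thus
\begin{equation}\label{eq:I}
I_i=\Prob\big(b=i,\ i\notin\Astar(\theta^{(i)})\big)+\Prob(i\in\C).
\end{equation}

Following the top-two idea of \citet{russo}, we pull either the leader or a
challenger. We do not redraw when $\C$ is empty, so challengers become rare as $V$
decreases. The third draw is used to filter out challengers that are usually
Pareto optimal. When $V$ is small, these arms already receive enough pulls as
leaders, and filtering them keeps the horizon out of our competitive ratio.

\begin{algorithm}[!htbp]
\caption{Challenger Thompson sampling}\label{alg}
\begin{algorithmic}[1]
\State Pull every arm once
\For{$t=K+1,K+2,\ldots$}
\State Draw $\theta,\theta',\theta''$ independently from the posterior of $\mu$
\State Draw $b$ uniformly from $\Astar(\theta)$
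\State Set $\C=\{i\ne b:\theta_i'\succ\theta_b\}$ and
$\C'=\C\setminus\Astar(\theta'')$
\State Select the set $\{b\}$, $\C$ or $\C'$ with probability $1/2$, $1/4$ or $1/4$
\State Pull a uniform element of the selected set, or pull $b$ if it is empty
\EndFor
\end{algorithmic}
\end{algorithm}

Besides the posterior draws, a round takes $O(K^2d)$ operations. The quantities
$V$ and $I_i$ appear only in the analysis.

\section{Theoretical Guarantee}

We first bound the unfairness of Algorithm~\ref{alg} and then examine what can be
improved.

\subsection{Upper Bound}

Our benchmark combines the two optimal values:
\[
\Gamma_T=K+\min\Big\{\R_T^\opt,\ \sum_{s=1}^T\min\{1,\F_s^\opt\}\Big\}.
\]
Each term of the sum may come from a different policy, tuned to its own horizon.

\begin{theorem}[Cumulative unfairness]\label{thm:main}
There is a universal constant $C$ such that, for all $K\ge2$ and $d\ge1$, every
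prior with independent arms, and every $T\ge K$, Algorithm~\ref{alg} satisfies
\[
\R_T\le C\log K\cdot\Gamma_T.
\]
\end{theorem}

Lemma~\ref{lem:terminal} immediately gives the following, after increasing $C$.

\begin{corollary}[Terminal unfairness]\label{cor:terminal}
Under the same conditions,
\[
\E\Hel^2(\widehat\pi_T,\pi^\star)\le C\log K\cdot\frac{\Gamma_T}{T},\qquad
\E\F_T\le C\log K\log T\cdot\frac{\Gamma_T}{T}.
\]
\end{corollary}

For example, suppose that some policies attain $\E\F_s\le as^{-\gamma}$ for
$K\le s\le T$, where $0<\gamma<1$. Without being told $a$, $\gamma$ or $T$,
Algorithm~\ref{alg} attains
\[
\E\F_T\le C\log K\log T\Big(\frac{2K}{T}+\frac{aT^{-\gamma}}{1-\gamma}\Big).
\]

The Pareto order enters the proof through the next lemma. It says that the rule
stays within $O(V)$ of the target and still pulls each arm at nearly the rate of
its influence.

\begin{lemma}[Influence on the Pareto set]\label{lem:influence}
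Fix any product law for $\theta$. Let $p$ be the law of the arm pulled in
lines 3--7 of Algorithm~\ref{alg}, and put $L=8+8\log(32K^3)$. Then
\begin{align}
\E\,\TV(p,\pi^\star(\theta))&\le2V,\label{eq:cost}\\
\textstyle\sum_i(I_i-Lp_i)_+&\le V/4,\label{eq:cover}\\
\textstyle\sum_iI_i&\le V\big(5+2\log(K^2/V)\big)\quad\text{if }V>0.\label{eq:total}
\end{align}
\end{lemma}

We outline the rest of the argument here and give it in full in
Appendix~\ref{app}. We run a competing policy on the same reward tapes, as do
\citet{sellke}. Their factor of two comes from comparing the best arms of two
posterior draws, which requires a total order. We instead view the competitor as
a decision tree that queries an arm whenever it needs a reward we have not yet
seen. The inequality of \citet{osss} shows that, if the competitor knows the
target much better than we do, it must query influential arms. \citet{blanc} used
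this inequality in a similar way for noiseless queries to a Boolean function. By
\eqref{eq:cover}, we then often make a pull that the competitor also makes. Such a
pull cannot always be charged to the competitor, because pulls within an arm's
fair share cost it nothing. We resolve this by slowing the competitor by a factor
of order $\log K$. The pulls that were free for it can then be charged to a small
fraction of our own unfairness.

\subsubsection{Implications for Pareto set identification}

Suppose that only a final estimate $\widehat A$ matters, and measure its error by
$\TV(U_{\widehat A},\pi^\star)$. This is one minus the smaller of its precision
and recall. Consider the variant that pulls arm $i$ with probability proportional
to $I_i$ (arbitrarily if all $I_i$ vanish) and returns the Pareto set of one
posterior draw.

\begin{corollary}[Identification]\label{cor:psi}
Suppose that some policy has expected error $e$ after $n\ge1$ pulls. Let
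$\varepsilon\in(0,1/2]$ and $L_\varepsilon=5+2\log(K^2/\varepsilon)$. After any
$T\ge\lceil8L_\varepsilon n\rceil\lceil\log_2(1/\varepsilon)\rceil$ pulls, the
variant has expected error at most $4e+2\varepsilon$.
\end{corollary}

\subsection{Information-theoretic Lower Bounds}

The Bayes-optimal policy has ratio one, so a lower bound on the ratio must
restrict the policy. We consider those that, like Thompson sampling, do not look
ahead to the informativeness of future rewards.

\begin{definition}
A \emph{posterior rule} chooses $p_t$ as a function of $T$, its past actions, and
the successive posterior laws of $\mu$. It has no other access to the rewards or
their laws.
\end{definition}

Algorithm~\ref{alg} and Pareto Thompson sampling are posterior rules. All examples
below have $d=2$, independent arms, and rewards in $[0,1]^2$ that are i.i.d.\
given the mean.

\begin{theorem}[Optimality of the ratio]\label{thm:lower}
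For infinitely many $K$, every $T\ge K^2$ and every posterior rule, there is a
prior under which
\[
\R_T\ge\frac{\log K}{360}\,(\R_T^\opt+K).
\]
\end{theorem}

The best ratio for posterior rules is therefore $\Theta(\log K)$ with two or more
objectives. The challengers are needed to attain it.

\begin{theorem}[Pareto Thompson sampling]\label{thm:pts}
For every odd $K\ge3$ and $T=K(K-1)$, there is a prior under which Pareto Thompson
sampling has
\[
\R_T\ge\frac K{180}(\R_T^\opt+K),\qquad \E\F_T\ge\frac1{288},
\]
whereas Algorithm~\ref{alg} has $\E\F_T=O(\log^2K/K)$.
\end{theorem}

Lastly, Corollary~\ref{cor:terminal} compares with an average over horizons. No
anytime policy can compete with $\F_T^\opt$ alone, because a policy that knows $T$
can postpone its risky pulls.

\begin{theorem}[Unknown horizon]\label{thm:anytime}
There is a universal $c>0$ with the following property. For every even $n\ge2$,
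there is a prior with $K=2$ under which every policy that does not know the
horizon satisfies $\E\F_T\ge cT^{1/3}(\F_T^\opt+1/T)$ for $T=n^2$ or $T=n^3$.
\end{theorem}

\section{Conclusion and AI Use Statement}

One posterior sampling rule balances its pulls over an unknown Pareto set within
a factor $O(\log K)$ of the optimal policy, and no posterior rule improves this
order. The guarantees are averages over a correctly specified prior with
independent arms, so they do not imply the bounds of \citet{xu} at a fixed
instance. The ratio is tight for cumulative unfairness. For terminal KL
unfairness, we have not shown that the extra factor $\log T$ is necessary. Our
constants are large and have not been optimized, and we report no simulations.

This manuscript, including its proofs, was produced by an AI system.

\appendix
\section{Proofs}\label{app}

We begin with the influence bounds, which concern a single posterior. We then
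compare with a competitor in one round and sum over rounds. Identification and
the lower bounds come last. We repeatedly use that, for nonempty sets $A$ and $B$,
\begin{equation}\label{eq:sets}
\TV(U_A,U_B)=\max\Big\{\frac{|A\setminus B|}{|A|},\frac{|B\setminus A|}{|B|}\Big\}
\le\frac{|A\setminus B|}{|A|}+\frac{|B\setminus A|}{|B|}\le\Hel^2(U_A,U_B).
\end{equation}
Both sides of the equality are $1-|A\cap B|/\max\{|A|,|B|\}$, and the last step
keeps only the terms of $\Hel^2$ outside $A\cap B$. The pair
$(\theta,\theta^{(i)})$ is exchangeable, so \eqref{eq:sets} gives
\begin{equation}\label{eq:Icompare}
I_i\le\E\,\TV\big(\pi^\star(\theta),\pi^\star(\theta^{(i)})\big)\le2I_i.
\end{equation}
The triangle inequality through $\pi^\star(\theta'')$ then gives $I_i\le2V$.

\subsection{Proof for the Influence Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
\emph{Step 1: challengers are rare.}
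For each $j$, let $\xi^j$ be a function of $(\theta,\theta')$ with the same law as
$\theta$. Inserting the independent draw $\theta''$ gives
\begin{equation}\label{eq:insert}
\sum_j\E\big(\pi_j^\star(\theta)-\pi_j^\star(\xi^j)\big)_+
\le\sum_j\E\big(\pi_j^\star(\theta)-\pi_j^\star(\theta'')\big)_+
+\sum_j\E\big(\pi_j^\star(\theta'')-\pi_j^\star(\xi^j)\big)_+=2V.
\end{equation}
Take $\xi^j$ to be $\theta'$ with its $j$th entry replaced by $\theta_j$. When
$b=j$, the set $\C$ is nonempty exactly when $\pi_j^\star(\xi^j)=0$. Therefore
\begin{equation}\label{eq:rare}
\Prob(\C\ne\varnothing)
=\sum_j\E\big[\pi_j^\star(\theta)\mathbf 1\{\pi_j^\star(\xi^j)=0\}\big]\le2V.
\end{equation}
The leader has law $\bar\pi=\E\pi^\star(\theta)$, and the pulled arm differs from
it with probability at most $\frac12\Prob(\C\ne\varnothing)$. Hence
$\TV(p,\bar\pi)\le V$. By convexity, $\E\,\TV(\bar\pi,\pi^\star(\theta))\le V$.
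This proves \eqref{eq:cost}.

\emph{Step 2: a leader has few challengers.}
Fix $S\subseteq[K]$ and $\ell\ge\log2$. Put $q_i(y)=\Prob(\theta_i\succ y)$ and
\[
\lambda_j=\sum_{i\in S\setminus\{j\}}q_i(\theta_j).
\]
Let $c_S$ be a uniform element of $\C\cap S$, undefined if this set is empty.
Given $(\theta,b)$, the events $\{i\in\C\}$ for $i\ne b$ are independent, with
probabilities $q_i(\theta_b)$. By Jensen's inequality, for
$i\in S\setminus\{b\}$,
\[
\Prob(c_S=i\mid\theta,b)
=q_i(\theta_b)\,\E\Big[\frac1{1+|(\C\cap S)\setminus\{i\}|}\,\Big|\,\theta,b\Big]
\ge\frac{q_i(\theta_b)}{1+\lambda_b}.
\]
Thus, for every $i\in S$,
\begin{equation}\label{eq:chal}
\Prob(i\in\C)\le(1+\ell)\Prob(c_S=i)+\Prob(\lambda_b>\ell).
\end{equation}

To bound the last term, fix $j$ and condition on $\theta_j$ and
$(\theta_i)_{i\notin S}$. Suppose $\lambda_j>\ell$. If an arm outside $S$
dominates $j$, then $j\notin\Astar(\theta)$. Otherwise, $j\in\Astar(\theta)$ has
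conditional probability
$\prod_{i\in S\setminus\{j\}}(1-q_i(\theta_j))\le e^{-\ell}\le1/2$. With the
remaining probability, $j$ is dominated. By transitivity, it is then dominated by
a Pareto optimal arm, which must lie in $S$. It follows that
\[
\Prob\big(j\in\Astar(\theta),\ \lambda_j>\ell\big)
\le e^{-\ell}\min\big\{1,\ 2\Prob(\Astar(\theta)\cap S\ne\varnothing)\big\}.
\]
Since $b\in\Astar(\theta)$, summing over $j$ yields
\begin{equation}\label{eq:deep}
\Prob(\lambda_b>\ell)
\le Ke^{-\ell}\min\big\{1,\ 2\Prob(\Astar(\theta)\cap S\ne\varnothing)\big\}.
\end{equation}

\emph{Step 3: proof of \eqref{eq:cover}.}
We choose $S$ so that
\begin{equation}\label{eq:S}
\begin{gathered}
\Prob(\Astar(\theta)\cap S\ne\varnothing)\le4KV,\qquad
I_i\le2p_i\ \text{ for }i\notin S,\\
p_i\ge\tfrac12\Prob(b=i)+\tfrac18\Prob(c_S=i)\ \text{ for }i\in S.
\end{gathered}
\end{equation}
If $V>1/(4K)$, then $S=[K]$ works, because the algorithm selects $\C$ with
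probability $1/4$.

Suppose $V\le1/(4K)$. Put $P_j=\Prob(j\in\Astar(\theta))$ and
$S=\{j:P_j\le1/2\}$. A Pareto optimal arm has weight at least $1/K$, so
$V\ge K^{-1}\sum_jP_j(1-P_j)$. Consequently,
\[
\Prob\big(\Astar(\theta)\ne[K]\setminus S\big)
\le\sum_j\min\{P_j,1-P_j\}\le2KV\le\tfrac12.
\]
This gives the first condition. For $i\notin S$, we have
$p_i\ge P_i/(2K)\ge1/(4K)\ge V\ge I_i/2$, which is the second. The event
$\Astar(\theta'')=[K]\setminus S$ has probability at least $1/2$, is independent
of $(\theta,\theta',b)$, and implies $\C'=\C\cap S$. This gives the third.

Now take $\ell=\log(32K^3)$, so that $L=8(1+\ell)$. For $i\notin S$, we have
$I_i\le Lp_i$. For $i\in S$, equations \eqref{eq:I} and
\eqref{eq:chal}--\eqref{eq:S} give
\[
I_i\le Lp_i+8K^2e^{-\ell}V=Lp_i+\frac V{4K}.
\]
Summing over $i$ proves \eqref{eq:cover}.

\emph{Step 4: proof of \eqref{eq:total}.}
The first terms in \eqref{eq:I} sum to at most $2V$, by \eqref{eq:insert} with
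$\xi^j=\theta^{(j)}$. With $S=[K]$, equations \eqref{eq:rare}--\eqref{eq:deep}
bound the sum of the second terms by $2(1+\ell)V+K^2e^{-\ell}$. Take
$\ell=\log(K^2/V)$.
\end{proof}

\subsection{Proof for the Cumulative Unfairness}

An \emph{experiment} is a policy that makes a bounded number of pulls and then
outputs a distribution $y$ on $[K]$. We run it on the same tapes as our policy,
starting from the beginning of each tape, with its own independent randomness.
Let $M_i$ be its number of pulls of arm $i$. The next lemma is the inequality of
\citet{osss} in our setting. We include their hybrid argument for completeness.

\begin{lemma}\label{lem:osss}
Let $\Hist_t$ be the history of any policy, and compute $V$ and $I_i$ from the
posterior given $\Hist_t$. For every experiment,
\[
V\le2\,\E[\TV(y,\pi^\star)\mid\Hist_t]
+2\sum_iI_i\,\Prob(M_i>N_i(t)\mid\Hist_t).
\]
\end{lemma}
\begin{proof}
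Condition on $\Hist_t$ and on the randomness of the experiment. Then
$Z=(Z_i)_i$ has a product law $\Pi$, which is the posterior given $\Hist_t$.
Simulate the experiment using the rewards recorded in $\Hist_t$. When it first
needs an unrecorded reward of arm $i$, \emph{query} that arm by revealing all of
$Z_i$. Arm $i$ is queried exactly when $M_i>N_i(t)$. Let $i_1,\ldots,i_\tau$ be
the queried arms in order. The answers determine $y$.

Let $Z'$ be an independent copy of $Z$. For $k\le\tau$, obtain $Z^k$ from $Z$ by
replacing the entries $i_1,\ldots,i_k$ with those of $Z'$. Write $\pi^\star(Z^k)$
for the target determined by its means. The event $\{\tau\ge k,\ i_k=i\}$ is
determined by the first $k-1$ answers. Given these answers, the unqueried entries
of $Z$ keep their product law. Hence $Z^{k-1}$ has law $\Pi$, and $Z^k$ is
obtained from it by an independent redraw of entry $i$. The triangle inequality
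and \eqref{eq:Icompare} give
\[
\E\,\TV\big(\pi^\star(Z),\pi^\star(Z^\tau)\big)
\le\sum_{i,k}\Prob(\tau\ge k,\ i_k=i)\,2I_i
=2\sum_iI_i\,\Prob(M_i>N_i(t)).
\]
Given all the answers, $Z^\tau$ also has law $\Pi$. So $(y,Z^\tau)$ and $(y,Z')$
have the same law, and
\begin{align*}
V&\le\E\,\TV(\pi^\star(Z),y)+\E\,\TV(y,\pi^\star(Z'))\\
&=\E\,\TV(\pi^\star(Z),y)+\E\,\TV(y,\pi^\star(Z^\tau))\\
&\le2\,\E\,\TV(\pi^\star(Z),y)+\E\,\TV\big(\pi^\star(Z),\pi^\star(Z^\tau)\big).
\end{align*}
Finally, average over the randomness of the experiment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: one round.}
Fix $t>K$ and an experiment. Put
$\delta_i=\Prob(M_i>N_i(t-1)\mid\Hist_{t-1})\le1$. Lemma~\ref{lem:osss} and
\eqref{eq:cover} give
\[
V\le2\,\E[\TV(y,\pi^\star)\mid\Hist_{t-1}]+2L\sum_i\delta_ip_{t,i}+\frac V2.
\]
Given $\Hist_{t-1}$, the arm $A_t$ is independent of $(M_i)_i$. Thus the sum is
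the conditional probability that $N_{A_t}(t)\le M_{A_t}$. Using \eqref{eq:cost}
and taking expectations,
\begin{equation}\label{eq:oneround}
\E\,\TV(p_t,\pi^\star)
\le8\,\E\,\TV(y,\pi^\star)+8L\,\Prob\big(N_{A_t}(t)\le M_{A_t}\big).
\end{equation}

\emph{Step 2: sampling noise.}
For any policy, put $a_i(t)=\sum_{u\le t}p_{u,i}$ and
\[
Y_i^-=\max_{0\le t\le T}\{a_i(t)-2N_i(t)\},\qquad
Y_i^+=\max_{0\le t\le T}\{N_i(t)-2a_i(t)\}.
\]
For $p\in[0,1]$, we have $e^{p/2}(1-p+p/e)\le1$ and $e^{-2p}(1-p+pe)\le1$. Hence
$e^{(a_i(t)-2N_i(t))/2}$ and $e^{N_i(t)-2a_i(t)}$ are supermartingales starting at
one. The maximal inequality gives $\Prob(Y_i^-\ge x)\le e^{-x/2}$ and
$\Prob(Y_i^+\ge x)\le e^{-x}$. So $\E Y_i^-\le2$ and $\E Y_i^+\le1$.

\emph{Step 3: summing over rounds.}
Take any experiments indexed by $s=0,\ldots,T-1$, with counts $M_i(s)$ and outputs
$y_s$. Define their total error and their excess pulls by
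\[
\mathcal E=\sum_{s=0}^{T-1}\E\,\TV(y_s,\pi^\star),\qquad
W_i=\max_{s<T}\big(M_i(s)-2s\pi_i^\star\big)_+,\qquad
\mathcal W=\E\sum_iW_i.
\]
Put $h=\lceil64L\rceil$. In round $t$, apply \eqref{eq:oneround} to the experiment
$s(t)=\lfloor(t-1)/h\rfloor$. Each experiment is used at most $h$ times. Let $Q_i$
count the rounds $t\le T$ with $A_t=i$ and $N_i(t)\le M_i(s(t))$. The first $K$
rounds cost at most $K$, so
\begin{equation}\label{eq:sum}
\R_T\le K+8h\mathcal E+8L\,\E\sum_iQ_i.
\end{equation}

Let $D_i=\sum_{u\le T}(\pi_i^\star-p_{u,i})_+$, so that $\E\sum_iD_i=\R_T$. For
every $t\le T$,
\[
t\pi_i^\star\le D_i+a_i(t)\le D_i+Y_i^-+2N_i(t).
\]
If $Q_i>0$, let $t$ be the last round that it counts. Then $Q_i\le N_i(t)$, and
\[
N_i(t)\le W_i+\frac{2t\pi_i^\star}h
\le W_i+\frac2h(D_i+Y_i^-)+\frac4hN_i(t).
\]
Since $h\ge8$, we obtain $Q_i\le2W_i+\frac4h(D_i+Y_i^-)$. This also holds when
$Q_i=0$. Substituting into \eqref{eq:sum} gives
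\[
\R_T\le K+8h\mathcal E+16L\mathcal W+\frac{32L}h(\R_T+2K).
\]
As $32L/h\le1/2$ and $\R_T\le T$ is finite,
\begin{equation}\label{eq:master}
\R_T\le4K+16h\mathcal E+32L\mathcal W.
\end{equation}
Both $h$ and $L$ are $O(\log K)$. It remains to choose the experiments.

\emph{Step 4: comparison with $\R_T^\opt$.}
Fix a competing policy with sampling distributions $p_t'$ and cumulative
unfairness $\R_T'$. Let experiment $s$ consist of the first $s$ rounds of a single
run of this policy, with output $y_s=p_{s+1}'$. Then $\mathcal E=\R_T'$. With
$Y_i^+$ defined for the competitor,
\[
M_i(s)\le2\sum_{u\le s}p_{u,i}'+Y_i^+
\le2s\pi_i^\star+2\sum_{u\le T}(p_{u,i}'-\pi_i^\star)_++Y_i^+.
\]
Hence $\mathcal W\le2\R_T'+K$. Taking the infimum over competitors in
\eqref{eq:master} gives $\R_T\le C\log K\,(\R_T^\opt+K)$.

\emph{Step 5: comparison with $\F_s^\opt$.}
Put $f_n=\min\{1,\F_n^\opt\}$ and fix $\varepsilon>0$. We claim that for every
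$n\ge1$ there is an experiment with
\begin{equation}\label{eq:round}
\E\,\TV(y,\pi^\star)\le4(f_n+\varepsilon),\qquad
\E\sum_i(M_i-2n\pi_i^\star)_+\le2n(f_n+\varepsilon).
\end{equation}
If $f_n=1$, make no pulls and output any distribution. Otherwise, run a policy
with $\E\F_n\le f_n+\varepsilon$ for $n$ rounds. Output the distribution $y=U_A$
that is closest in $\Hel$ to its allocation $\widehat\pi_n$. Since $\pi^\star$ is
one of the candidates, \eqref{eq:sets} gives
\[
\TV(y,\pi^\star)\le\Hel^2(y,\pi^\star)
\le4\Hel^2(\widehat\pi_n,\pi^\star)\le4\F_n.
\]
Also, $u-2v\le2(\sqrt u-\sqrt v)^2$, because the difference is
$(\sqrt u-2\sqrt v)^2$. Therefore
$\sum_i(M_i-2n\pi_i^\star)_+\le2n\Hel^2(\widehat\pi_n,\pi^\star)\le2n\F_n$. This
proves \eqref{eq:round}.

For each $j\ge0$ with $2^{j+1}\le T$, let $n_j$ minimize $f_n$ over
$2^j\le n<2^{j+1}$. Then $\sum_j2^jf_{n_j}\le\sum_{n\le T}f_n$. For all
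$s\in[2^{j+1},2^{j+2})$, use the same run of the experiment for $n_j$, and note
that $n_j\le s$. For $s=0,1$, make no pulls. By \eqref{eq:round},
\[
\mathcal E\le2+8\sum_{n\le T}(f_n+\varepsilon),\qquad
\mathcal W\le\sum_j2n_j(f_{n_j}+\varepsilon)\le4\sum_{n\le T}(f_n+\varepsilon).
\]
Substitute into \eqref{eq:master} and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof for Pareto Set Identification}

\begin{proof}[Proof of Corollary~\ref{cor:psi}]
Treat the given policy as an experiment with output $y=U_{\widehat A}$, and let
the variant run indefinitely. The process $e_t=\E[\TV(y,\pi^\star)\mid\Hist_t]$ is
a martingale with mean $e$. The value of $V$ given $\Hist_t$ is
\[
V_t=\sum_j\int_0^1\Prob(\pi_j^\star>x\mid\Hist_t)\,
\Prob(\pi_j^\star\le x\mid\Hist_t)\,dx.
\]
It is a supermartingale by concavity of $u(1-u)$. The expected error of the
variant is $\E V_T$.

Let $\tau$ be the first $t$ with $V_t\le\max\{4e_t,\varepsilon\}$. For $t<\tau$,
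Lemma~\ref{lem:osss} gives
$\sum_iI_i\Prob(M_i>N_i(t)\mid\Hist_t)\ge V_t/4$, and \eqref{eq:total} gives
$\sum_iI_i\le L_\varepsilon V_t$. Hence
\[
\Prob\big(N_{A_{t+1}}(t+1)\le M_{A_{t+1}}\mid\Hist_t\big)\ge\frac1{4L_\varepsilon}.
\]
This event occurs in at most $\sum_iM_i=n$ rounds. Therefore
$\E[(\tau-t)_+\mid\Hist_t]\le4L_\varepsilon n$ for every $t$. Markov's inequality
on successive blocks of $\lceil8L_\varepsilon n\rceil$ rounds gives
$\Prob(\tau>T)\le\varepsilon$. By optional stopping,
\[
\E V_T\le\E V_{\tau\wedge T}
\le4\,\E e_{\tau\wedge T}+\varepsilon+\Prob(\tau>T)\le4e+2\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proofs for the Lower Bounds}

We use one construction, with integers $1\le k\le n$ and rates
$\alpha_1,\ldots,\alpha_k\in(0,1)$. Let $J(a,b)=\{(a+x,b-x):0\le x\le1\}$. There
are $K=k+2n$ arms, placed at distinct points as follows.
\begin{itemize}
\item There are $n$ \emph{fixed} arms, with known means in $J(8,2)$.
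\item There are $n$ \emph{dependent} arms, with known means in $J(4,5)$.
\item There are $k$ \emph{pivots}. Independently, each is \emph{active} with
probability $3/4$. Its mean is a prescribed point of $J(6,7)$ if it is active, and
a prescribed point of $J(1,9)$ otherwise.
\end{itemize}
Multiply all means by $\min_i\alpha_i/9$. Fixed and dependent arms have
deterministic rewards. Pivot $i$ returns $\mu_i/\alpha_i\in[0,1]^2$ with
probability $\alpha_i$, and zero otherwise. A nonzero reward \emph{reveals} the
pivot, while a zero leaves the posterior of $\mu$ unchanged.

Fixed arms and pivots are always Pareto optimal. The dependent arms are Pareto
optimal exactly when no pivot is active, which has probability $\rho=4^{-k}$.
Their total target weight is then $\beta=n/K\ge1/3$. If a fixed distribution $p$
gives them mass $x$, then
$\E\,\TV(p,\pi^\star)\ge\rho|\beta-x|+(1-\rho)x\ge\rho\beta$. The pivots always
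have total target weight at most $k/n$. Thus
\begin{equation}\label{eq:blind}
\E\,\TV(p,\pi^\star)\ge\max\Big\{\frac\rho3,\ p(\text{pivots})-\frac kn\Big\}.
\end{equation}
A history without a reveal has the same probability under every value of $\mu$.
So \eqref{eq:blind} also holds conditionally on such a history, for any $p$ that
it determines.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $k\ge1$, take $n=3k4^k$ and $\alpha=1/(4K)$. Assign the rates
$\alpha,\alpha/2,\ldots,\alpha/2^{k-1}$ to the pivots in some order. Each order
defines a prior, and all these priors give $\mu$ the same law.

A policy that knows the prior can reveal the pivots in decreasing order of rate,
stopping at the first active one or when none remains. It then knows $\pi^\star$
and samples from it. Hence
\[
\R_T^\opt\le\sum_{j=0}^{k-1}4^{-j}\,\frac{2^j}\alpha\le8K.
\]

Now fix a posterior rule, and choose the order uniformly at random. In this
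paragraph, all quantities are also averaged over the order. Let $\tau$ be the
round of the first reveal, or $T$ if there is none, and let $G$ count the pivot
pulls through round $\tau$. Since $k/n=\rho/3$, the two terms in
\eqref{eq:blind} add up to $p(\text{pivots})$. Summing over $t\le\tau$ gives
\[
3\R_T\ge\rho\,\E\tau,\qquad 2\R_T\ge\E G.
\]
Consider the actions that the rule takes when all pivot rewards are zero. Their
law does not depend on the order, and the actual actions follow them through the
first reveal. The average rate is at most $2\alpha/k$. By a union bound, the
probability of a reveal among the first $kK$ pivot pulls is at most
$kK\cdot2\alpha/k=1/2$. Outside this event, either $G\ge kK$ or $\tau=T$. In the
latter case, $\rho\tau\ge4^{-k}K^2\ge kK$. Therefore
\[
5\R_T\ge\E[G+\rho\tau]\ge kK/2.
\]

Some order thus has $\R_T\ge kK/10\ge\frac k{90}(\R_T^\opt+K)$. Finally,
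$K\le7k4^k\le28^k$ gives $k\ge(\log K)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pts}]
Take $k=1$, $n=(K-1)/2$ and $\alpha_1=1/(4K)$, so that $T=2nK$. Pulling the pivot
until it is revealed shows that $\R_T^\opt\le4K$. Thus $\Gamma_T\le5K$, and
Corollary~\ref{cor:terminal} gives the claim for Algorithm~\ref{alg}.

Pareto Thompson sampling pulls the pivot with probability at most $1/n$ in each
round. The probability of a reveal is therefore at most $T\alpha_1/n=1/2$. By
\eqref{eq:blind} with $\rho=1/4$,
\[
\R_T\ge\frac T{24}=\frac n{60}\cdot5K\ge\frac K{180}(\R_T^\opt+K),\qquad
\E\,\TV(\widehat\pi_T,\pi^\star)\ge\frac1{24}.
\]
Pinsker's and Jensen's inequalities give $\E\F_T\ge2/24^2=1/288$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Here $n$ is the integer in the statement. Keep only one pivot, arm 1, and one
dependent arm, arm 2. Let the pivot be active with probability $1/n$, and give it
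rate $1/(2n^2)$. Put $T_1=n^2$ and $T_2=n^3$.

An equal split gives $\F_{T_1}^\opt+1/T_1\le2/n$. At horizon $T_2$, pull the pivot
$T_2/2$ times. Continue with it if it was revealed to be active, and switch to
arm 2 otherwise. The unfairness is zero unless the pivot is active and
unrevealed, in which case it is $\log2$. Hence
$\F_{T_2}^\opt\le e^{-n/4}=O(1/T_2)$.

For any policy, the event $E$ that there is no reveal through round $T_1$ has
probability at least $1/2$. So one of $E\cap\{N_2(T_1)\le T_1/4\}$ and
$E\cap\{N_2(T_1)>T_1/4\}$ has probability at least $1/4$. Both events are
independent of $\mu$. On the first, $\F_{T_1}\ge1/8$ whenever the pivot is
inactive, by Pinsker's inequality. If it has probability at least $1/4$, then
$\E\F_{T_1}\ge1/64$. On the second, whenever the pivot is active,
\[
\F_{T_2}=-\log\big(1-N_2(T_2)/T_2\big)\ge\frac{T_1}{4T_2}.
\]
If it has probability at least $1/4$, then $\E\F_{T_2}\ge n/(16T_2)$. In either
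case, the ratio to $\F_T^\opt+1/T$ at the corresponding horizon is $\Omega(n)$,
and $n\ge T^{1/3}$.
\end{proof}

\end{document}
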